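# TRIAGE: Replacing the Maximum Delay by the Optimal Straggler Cost in Distributed Variance-Reduced Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SYNTHESIS method of Liu, Zhang and Liu minimizes a non-convex empirical risk whose $N$ i.i.d. samples are split among the workers of a cluster. Its guarantee multiplies $\epsilon^{-2}$ by the maximum delay. Later improvements either retain the maximum delay or give every worker the whole dataset. We propose TRIAGE (**t**ree-**r**ecursive, **i**.i.d.-**a**ware **g**radient **e**stimation), which does neither. It finds an $\epsilon$-stationary point with $O(N+\sqrt N\epsilon^{-2})$ gradient evaluations, and its running time is an explicit function of the workers' delays, speeds and dataset sizes. In this function, the delay that multiplies $\epsilon^{-2}$ is at most of the order of the mean delay and can be polynomially smaller. We also prove a lower bound for all randomized, dimension-free parameter-server algorithms. For every cluster, the two bounds match up to powers of $\log N$ and a constant factor in $\epsilon$.

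## 1 Introduction

Recursive variance reduction [4, 5, 6] finds an $\epsilon$-stationary point of an average of $N$ smooth losses with $O(N+\sqrt N\epsilon^{-2})$ gradient evaluations. In a computing cluster, however, these gradients come from workers that respond at very different speeds. Liu, Zhang and Liu [1] studied this problem for i.i.d. data dispersed among the workers. Their main theorem states that SYNTHESIS needs $O(N+\sqrt N(\Delta+1)\epsilon^{-2})$ evaluations, where $\Delta$ is the maximum delay. Its proof uses $O((\Delta+1)\epsilon^{-2})$ time slots.

Jiang, Yu and Li [2] recently made the delay term additive, but it is still governed by the maximum delay. Freya PAGE [3] can ignore slow workers, but only because every worker can read every sample. With dispersed data there is a dilemma: waiting for a straggler is expensive, and ignoring it changes the objective.

Our *key idea* is to draw all the mini-batches of a variance-reduced method in advance, as lists of abstract labels, and only then decide which stored sample receives which label. Since the samples are i.i.d., this choice does not affect the law of the iterates. Urgent labels can therefore go to fast workers, without bias and without moving data. We pair this idea with an estimator in which few labels are urgent. This gives three results.

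- TRIAGE uses $O(N+\sqrt N\epsilon^{-2})$ evaluations and runs in the time $\mathcal T$ of Definition 1, up to logarithms. It needs no bounded gradients, no equal local datasets and no limit on the number of workers.
- The time $\mathcal T$ can be polynomially smaller than any bound proportional to the maximum or mean delay times $\epsilon^{-2}$. For example, let half of the data have delay $1$ and half have delay $\Delta$, and let $\epsilon^{-2}=\sqrt N$. The time then falls from $\Delta\sqrt N$ to $\Delta+\sqrt N$.
- The time $\mathcal T$ is necessary, up to logarithms, for every choice of delays, speeds and local dataset sizes.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The appendix constructs the hard loss.

## 2 Related Work and Preliminaries

A random point $x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$. A stochastic first-order oracle (SFO) call evaluates one loss and its gradient at one point. We put $\lambda=1+\log_2N$ and write $a\lesssim b$ if $a\le C\lambda^Cb$ for a universal constant $C$.

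**• Variance-Reduced Methods.** SPIDER [5] and PAGE [6], which use the SARAH recursion [4], attain SFO complexity $O(N+\sqrt N\epsilon^{-2})$. Peng, Tang and Jia [7] showed that this order is optimal for individually smooth finite sums. Our estimator uses nested variance reduction [8] in the binary-tree form developed for private optimization [9, 10]. Neither this recursion nor the SFO order is new here.

**• Asynchronous Methods.** The bound of [2] is $O(N+(\sqrt N+\min\{\Delta,N\})\epsilon^{-2})$, with samples drawn from the whole dataset. Freya PAGE [3] has optimal time in a large-scale regime when the data are fully replicated. For unrelated local objectives with stochastic oracles, the optimal methods of [11, 12] pay for the slowest worker $\Theta(\epsilon^{-2})$ times. The proof in [1] treats a mini-batch from one worker as a uniform sample of all the data. We do not rely on that step, and we compare with the theorem as stated.

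**• Randomly Partitioned Data.** Lee, Lin, Ma and Yang [13] and Shamir [14] use randomly allocated data as a supply of random samples for synchronous convex optimization. These are the closest precedents for our relabeling. Non-convex local-update methods [15, 16] instead assume that the local Hessians are similar.

**• Lower Bounds.** We use randomly rotated chains as in [17], and a weak signal shared by many components as in [7]. The idea of an adversary that identifies the samples already used, and then disables them, comes from adaptive data analysis [18, 19]. Here that adversary must be built into one fixed smooth loss.

## 3 System Model, Problem Formulation and Basic Assumptions

There are $P$ workers and a parameter server. Worker $p$ stores $n_p\ge1$ of the $N\ge2$ samples, and each sample is stored once. Starting from a fixed $x_0\in\mathbb R^d$, the server seeks an $\epsilon$-stationary point of
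$$f(x)=\frac1N\sum_{i=1}^Nf(x,\xi_i).$$
Expectations are over both the data and the algorithm.

**Assumption 1 (I.I.D. Data).** The stored samples are i.i.d.

**Assumption 2 (Smoothness).** Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 3 (Initial Gap).** $\mathbb E[f(x_0)-\inf f]\le\delta$.

**Assumption 4 (Worker-Specific Delays).** Worker $p$ serves SFO requests for its own samples in order of arrival, spending at most $c_p\ge0$ on each. Each answer reaches the server at most $\Delta_p>0$ after it is computed.

As in [1], only the server chooses evaluation points. It may issue requests at any time, based on its random seed and the answers received so far. It knows the numbers $n_p,\Delta_p,c_p$, and its own arithmetic is free. Throughout, $T=L\delta/\epsilon^2\ge2$.

**Definition 1 (Straggler Cost).** For $1\le j\le N$, let $\bar j=N-j+1$ and
$$R_j(T)=1+\frac{\bar j}{N}\,T\min\Big\{1,\frac Tj\Big\},\qquad \Pi_j(T)=1+\frac{T\sqrt{\bar j}}{N}.$$
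Minimizing over integers $0\le m_p\le n_p$ with $\sum_pm_p=j$, define
$$t_j(T)=\min_{(m_p)}\ \max_{p:\,m_p>0}\big\{R_j(T)(\Delta_p+c_p)+\Pi_j(T)m_pc_p\big\},\qquad
\mathcal T(T)=\max_{j\le N-\lfloor N/T\rfloor}t_j(T).$$

In words, for each $j$ there must be $j$ samples that can be evaluated $\Pi_j$ times each, on workers that can also make $R_j$ round trips.

To compare this with familiar quantities, let $\bar\Delta=\sum_p\frac{n_p}N(\Delta_p+c_p)$ and $H^2=\sum_p\frac{n_p}N(n_pc_p)^2$. By Markov's inequality, fewer than $\bar j/2$ samples have $\Delta_p+c_p>2N\bar\Delta/\bar j$, and fewer than $\bar j/2$ have $(n_pc_p)^2>2NH^2/\bar j$. At least $j$ samples remain, so
$$\mathcal T(T)\le2\max_p(\Delta_p+n_pc_p)+2T\big(\bar\Delta+H/\sqrt N\big).\tag{1}$$

## 4 TRIAGE: Distributed Memory

### 4.1 Algorithm Description

The algorithm runs for $K$ iterations. Its first two parts are carried out before any data are read.

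**1) The Sampling Schedule.** We work with labels $1,\dots,N$. The labels $i\le N/K$ are *dropped*. The others form the strata
$$\mathcal G_s=\{i:\ N2^{-s-1}<i\le N2^{-s},\ i>N/K\},\qquad 0\le s\le\log_2N.$$
For each nonempty stratum, put
$$N_s=|\mathcal G_s|,\qquad q_s=\lceil2^s/(s+1)^2\rceil,\qquad \bar a_s=\lceil\log_4N_s\rceil.$$
Stratum $s$ is updated at the iterations $uq_s<K$, for $u=0,1,\dots$. The *level* of update $u$ is the largest $a\le\bar a_s$ such that $2^a$ divides $u$. If $a=\bar a_s$, its batch $I_u^s$ is all of $\mathcal G_s$. Otherwise $I_u^s$ consists of $4^a(\bar a_s-a)^2$ uniform draws from $\mathcal G_s$. All draws are independent.

**2) Matching Labels to Samples.** For $i\in\mathcal G_s$, let the *period* $\pi(i)$ be the least value of $q_s2^a$ over the levels $a$ at which $i$ is used after iteration $0$. A label never used after iteration $0$ has $\pi(i)=\infty$. Call $i$ *$j$-cheap* if
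$$i\le2\bar j\qquad\text{and}\qquad\pi(i)\ge\pi_j:=\frac{N}{64\lambda^7\bar j}\max\Big\{1,\frac jK\Big\}.$$
With $N'=N-\lfloor N/K\rfloor$, proceed as follows.

- For $j=N',\dots,1$, give rank $j$ to a $j$-cheap label that is neither dropped nor already ranked. Step 4 below shows that one exists.
- For $j=1,\dots,N'$, take a minimizer $(m_p)$ for $t_j(K)$. Give rank $j$ to an unranked sample that is among the first $m_p$ samples of some worker $p$. One exists because $\sum_pm_p=j$.
- Split the ranks into at most $2\lambda$ *bands* on which $\lfloor\log_2j\rfloor$ and $\lfloor\log_2\bar j\rfloor$ are constant. Within each band, match labels to samples by an independent uniform bijection. Match the dropped labels to the unranked samples.

Let $f_i$ be the loss of the sample matched to label $i$.

**3) The Iterations.** The workers only answer requests. The server runs the following code.

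> **Algorithm 1 (Parameter Server Code of TRIAGE).** For $k=0,\dots,K-1$:
>
> 1. For each stratum with $k=uq_s$, let $a$ be the level of $u$. Request all the gradients below at once, omitting duplicates, and wait for them.
>    - If $a=\bar a_s$, set $g_u^s=N_s^{-1}\sum_{i\in\mathcal G_s}\nabla f_i(x_k)$.
>    - Otherwise, set $g_u^s=g_{u-2^a}^s+|I_u^s|^{-1}\sum_{i\in I_u^s}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-2^aq_s})\big)$.
> 2. Set $v_k=\sum_s\frac{N_s}Ng^s_{\lfloor k/q_s\rfloor}$ and $x_{k+1}=x_k-\eta v_k$.
>
> Output one of $x_0,\dots,x_{K-1}$, chosen uniformly.

### 4.2 Convergence Performance Analysis

**Theorem 1 (Convergence and Running Time).** *Under Assumptions 1–4, let $K=\lceil34T\rceil$ and $\eta=1/(15L)$. Then TRIAGE outputs an $\epsilon$-stationary point with $O(N+\sqrt N\,T)$ SFO calls, and its expected running time is $\lesssim\mathcal T(K)$.*

**Remark 1.** The theorem improves on [1, Theorem 1] in three ways.

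i) In [1], the delay covers the computation and communication of a mini-batch of size $\sqrt N$, which corresponds to $\Delta_p+\sqrt Nc_p\le\Delta+1$. By (1), our time is then at most one full gradient plus $(\Delta+1)T$, up to logarithms. The SFO bound loses its factor $\Delta+1$.

ii) Let $c_p=0$, and let $\Delta_{(1)}\le\dots\le\Delta_{(N)}$ be the delays of the samples. Then
$$\mathcal T(T)\asymp\Delta_{(N-\lfloor N/T\rfloor)}+T\max_{j\le N-\lfloor N/T\rfloor}\Delta_{(j)}\frac{\bar j}N\min\Big\{1,\frac Tj\Big\}.$$
If half of the samples have delay $1$ and half have delay $\Delta\geq1$, this is $O(T+\Delta+\Delta\min\{T,T^2/N\})$. Both the maximum and the mean delay would give order $\Delta T$. Computation times $c_p\le N^{-1/2}$ add only $O(\sqrt N+T)$.

iii) There are $\lfloor N/K\rfloor$ samples that are never read. Thus the bound stays finite as the delays of that many samples tend to infinity.

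*Proof of Theorem 1.*

*Step 1) Relabeling.* The schedule and the matching are independent of the data. Given both, the samples listed in label order are still i.i.d. Hence $(f_1,\dots,f_N)$ is i.i.d. and independent of the schedule. Moreover, $f=N^{-1}\sum_if_i$. Each random batch is therefore a fresh uniform draw, independent of these losses and of the current and earlier iterates.

*Step 2) Bounding the estimation error.* Let $V=\sum_{k<K}\mathbb E\|x_{k+1}-x_k\|^2$. We measure an error sequence $(e_k)$ by the norm $(\sum_{k<K}\mathbb E\|e_k\|^2)^{1/2}$. Smoothness gives $\mathbb E\|\nabla f(x_0)\|^2\le2L\delta$. By independence, each $\nabla f_i(x_0)$ is then square integrable, so $V<\infty$.

Fix a stratum. Let $f^s$ be its average loss and put $y_u=x_{uq_s}$. An update of level $\bar a_s$ has no error. At an update of level $a<\bar a_s$, the error $g_u^s-\nabla f^s(y_u)$ equals the error at $u-2^a$ plus a conditionally centered term. The second moment of that term is at most
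$$\frac{L^2\,\mathbb E\|y_u-y_{u-2^a}\|^2}{4^a(\bar a_s-a)^2}\le\frac{L^2}{2^a(\bar a_s-a)^2}\sum_{l=u-2^a+1}^{u}\mathbb E\|y_l-y_{l-1}\|^2.$$
Only the updates $u,\dots,u+2^a-1$ contain this term, and the summation intervals of a fixed level are disjoint. Consequently,
$$\sum_u\mathbb E\|g_u^s-\nabla f^s(y_u)\|^2\le2L^2\sum_l\mathbb E\|y_l-y_{l-1}\|^2\le2L^2q_sV.$$

Each estimate is used for at most $q_s$ iterations, so this error has norm at most $\sqrt2\,q_sL\sqrt V$. The lag $\nabla f^s(y_{\lfloor k/q_s\rfloor})-\nabla f^s(x_k)$ has norm at most $q_sL\sqrt V$. Since $N_s/N\le2^{-s}$ and $\sum_s2^{-s}q_s<3.65$, the strata together contribute at most $9L\sqrt V$.

For the $m=\lfloor N/K\rfloor$ dropped labels, separating mean and variance gives
$$\mathbb E\Big\|\frac1N\sum_{i\le m}\nabla f_i(x_0)\Big\|^2\le\frac mN\,\mathbb E\|\nabla f(x_0)\|^2\le\frac{2L\delta}K.$$
Between $x_0$ and $x_k$, this partial gradient changes by at most $L\|x_k-x_0\|/K$, and $\mathbb E\|x_k-x_0\|^2\le KV$. The dropped labels thus contribute at most $\sqrt{2L\delta}+L\sqrt V$. Altogether,
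$$\sum_{k<K}\mathbb E\|v_k-\nabla f(x_k)\|^2\le200L^2V+4L\delta.\tag2$$

*Step 3) Descent and SFO count.* Smoothness gives
$$f(x_{k+1})\le f(x_k)-\tfrac\eta2\|\nabla f(x_k)\|^2-\tfrac\eta2(1-L\eta)\|v_k\|^2+\tfrac\eta2\|v_k-\nabla f(x_k)\|^2.$$
Summing and using (2), we obtain
$$\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le30L\delta-210L^2V+200L^2V+4L\delta\le K\epsilon^2.$$

After iteration $0$, stratum $s$ has at most $K/(q_s2^a)$ updates of level $a$. Since $\sum_{l\ge1}l^22^{-l}=6$, it makes at most $12K\sqrt{N_s}/q_s$ random draws. Its exact updates cost at most $N_s+K\sqrt{N_s}/q_s$ calls. The sum over $s$ is $O(N+K\sqrt N)$.

*Step 4) Counting cheap labels.* Fix $j$. A stratum containing a label $i\le2\bar j$ has $q_s\ge q^*:=N/(4\lambda^2\bar j)$. If $j\le K$, then $\pi_j\le q^*$, so all labels $i\le2\bar j$ are $j$-cheap.

Now let $j>K$. After iteration $0$, level $a$ of stratum $s$ uses at most $\lambda^2K2^a/q_s$ labels. Sum this over the levels with $q_s2^a<\pi_j$ and over at most $\lambda$ strata. The number of labels $i\le2\bar j$ that are not $j$-cheap is then at most
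$$\frac{2\lambda^3K\pi_j}{(q^*)^2}=\frac{j\bar j}{2N}<\min\{j,\bar j\}.$$
In both cases, at least $\min\{2\bar j,N\}-\min\{j,\bar j\}+1\ge\bar j$ labels are $j$-cheap. Only $\bar j-1$ labels are dropped or ranked when rank $j$ is assigned, so the matching exists.

*Step 5) Bounding the time.* Suppose $Y$ is a sum of independent Bernoulli variables with mean at most $\mu$, where $\mu\ge1$. Then $\mathbb Ee^{Y/\mu}\le e^{e-1}$. The same holds for hypergeometric $Y$, because sampling without replacement does not increase the expectation of a convex function of the sum [20, Theorem 4]. Hence, for at most $N$ such variables,
$$\mathbb E\max_i(Y_i/\mu_i)\le\ln N+2.\tag3$$

Let $X_i$ be the number of iterations that use the label $i\in\mathcal G_s$. By Step 3,
$$\mathbb EX_i\le\mu_i:=1+\frac{13K}{q_s\sqrt{N_s}}\lesssim1+\frac{K\sqrt i}N.$$
For the last inequality, either dropping removed no label from the stratum, and $N_s\ge N2^{-s}/4$, or it removed one, and $K/q_s\le2\lambda^2$.

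Fix a band of size $n$. Let $R$ and $\Pi$ be the least values of $R_j(K)$ and $\Pi_j(K)$ on it. Each of these varies by a factor of at most $4$ within the band. If worker $p$ holds $m'_p\ge1$ samples of the band, one of them has local index at least $m'_p$. The ranking of the samples therefore gives
$$R(\Delta_p+c_p)+\Pi m'_pc_p\le\mathcal T(K).\tag4$$

The duration of an iteration is at most the sum of the times that the bands would need separately. Condition on the schedule, and suppose iteration $k$ uses $u_k\geq1$ distinct labels of this band. The number on worker $p$ is hypergeometric with mean $u_km'_p/n$, and each is evaluated at most twice. By (3) and (4), the band needs expected time
$$O(\lambda)\,\mathcal T(K)\Big(\frac1R+\frac{u_k}{n\Pi}\Big).\tag5$$

A label is used only at multiples of its period. There are $O(\lambda^2)$ possible periods, and $K/\pi_j\le64\lambda^7R_j(K)$. So the band is used in $\lesssim R$ iterations. Its labels also satisfy $\mu_i\lesssim\Pi$, and (3) gives
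$$\mathbb E\sum_ku_k\lesssim n\Pi\,\mathbb E\max_i(X_i/\mu_i)\lesssim n\Pi.$$
Summing (5) over iterations and bands proves the theorem. ∎

## 5 TRIAGE: Optimality

Fix the cluster and $L,\delta,\epsilon$. Call a randomized algorithm *admissible* if it has two properties. First, it returns an $\epsilon$-stationary point on every instance of Assumptions 1–3, in every dimension. Second, it makes at most $Q$ SFO calls, for some finite $Q$ independent of the dimension. In this section, the bounds of Assumption 4 hold with equality and $x_0=0$.

**Theorem 2 (Lower Bound).** *There is a universal $N_0$ such that, for every cluster with $N\ge N_0$ and every $T\ge2$, each admissible algorithm has expected running time $\gtrsim\mathcal T(T)$ on some instance.*

**Remark 2.** i) Since $t_j(K)\le35^2t_j(T)$, the two theorems differ only in polylogarithmic factors and in the cutoffs $N/K$ and $N/T$. The second difference amounts to a constant factor in $\epsilon$. ii) The hard instances have very large dimension and no prescribed gradient bound, and we do not optimize the logarithms. iii) Moving samples and taking local steps on the workers are outside the model.

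### 5.1 Request Trees

Let the samples be uniform on $\Omega=\{1,\dots,N^3\}$, and let $\mathcal S$ be the set of their values.

A *request tree* of depth $J$ has integers $1\le h_t\le N$ and $1\le k_t\le\lceil h_t/8\rceil$ for $0\le t<J$. Each node $v$ of depth $t<J$ carries a set $U_v\subseteq\Omega$. Its children are indexed by the subsets $A\subseteq U_v$ with $|A|\ge k_t$. We require that $|U_v\cap\mathcal S|=h_t$ whenever $|\mathcal S|=N$ and all index sets on the path to $v$ lie in $\mathcal S$. The *cost* of the tree is
$$\sum_{t<J}\kappa_t,\qquad\kappa_t=N\sqrt{k_t}/h_t.$$

An execution *traverses* the tree if there are a path $A_0,\dots,A_{J-1}\subseteq\mathcal S$ from the root and times $0=\theta_0\le\dots\le\theta_J$ within the execution with the following property. For each sample in $A_t$, some request for it is issued at or after $\theta_t$ and answered by $\theta_{t+1}$.

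**Lemma 1.** *There is a universal $C_1$ such that the following holds for $N\ge N_0$. If a request tree has cost at most $T/\lambda^{C_1}$, then every admissible algorithm has an instance on which, with probability at least $1/2$, the samples are distinct and the execution traverses the tree.*

The proof is in the appendix.

### 5.2 Proof of Theorem 2

Fix $j\le N-\lfloor N/T\rfloor$. Put $T'=T/\lambda^{C_1+2}$, $R=R_j(T')$ and $\Pi=\Pi_j(T')$. We have $t_j(T)\le(T/T')^2t_j(T')$. It therefore suffices to find an instance on which the stopping time $\theta$ is $\Omega(t_j(T'))$ with probability at least $1/2$.

*Step 1) The case $R<65$.* Use $f(x,\xi)=Lx^2/2-\xi x$ on $\mathbb R$, with $\xi=\pm\sqrt{2NL\delta}$ equally likely. The expected gap is $\delta$. Let $Y$ be the number of samples for which no answer has arrived by time $\theta$. Given the server's observations, their signs are still independent and uniform. Hence $\epsilon^2\ge2L\delta\,\mathbb EY/N$.

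With probability at least $1/2$, we thus have $Y\le\lfloor N/T\rfloor$, so at least $j$ samples have been read. Definition 1 implies $\Pi\le R+1$. On this event, $t_j(T')\le(R+\Pi)\theta\le131\theta$. From now on, assume $R\ge65$.

*Step 2) Finding frequently evaluated samples.* We describe the tree as a procedure. To *collect* $k$ samples from $U$ means to use a node with $U_v=U$ and $k_t=k$. At its child $A$, the $k$ smallest elements of $A$ are declared collected.

The first phase has $E=\lfloor T'\sqrt{\bar j}/N\rfloor$ epochs. An epoch starts with $U=\Omega$ and $h=N$. It repeatedly collects $\min\{\lceil h/8\rceil,\,h-\lfloor\bar j/4\rfloor\}$ samples, removes them from $U$ and decreases $h$ accordingly, until $h=\lfloor\bar j/4\rfloor$. Each step costs at most $N/\sqrt h$, where $h>\bar j/4$ decreases geometrically. So the phase costs $O(EN/\sqrt{\bar j})=O(T')$.

If $E\ge1$, let $\mathcal B$ consist of the $N-\lfloor\bar j/2\rfloor$ elements collected most often. On a path inside $\mathcal S$, at most $\lfloor\bar j/2\rfloor$ samples are missed in more than half of the epochs. Thus $\mathcal B\subseteq\mathcal S$, and each of its elements was collected at least $E/2$ times. If $E=0$, let $\mathcal B=\Omega$.

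*Step 3) Exhausting the fast samples.* Put
$$g=\min\{j,\lceil\bar j/4\rceil\}\ge\frac{j\bar j}{4N},\qquad k=\lceil(j/T')^2\rceil,\qquad E'=\lceil T'/j\rceil.$$
The second phase has $E'$ sweeps. Each sweep starts with $U=\mathcal B$, then collects and removes $j-1+g$ samples, $k$ at a time. Its last step may be smaller.

Before each step, $h\ge N-\bar j/2-(j+g-2)>\bar j/4$. If $T'\ge j$, then $k=1$. Otherwise,
$$k\le\frac{2j^2}{T'^2}=\frac{2j\bar j}{N(R-1)}\le\frac{\min\{j,\bar j\}}{32}.$$
In both cases $k\le\lceil h/8\rceil$, as required, and
$$Z:=E'g/k\ge(R-1)/8\ge R/9.$$

A sweep has at most $3j/k$ steps. If $j\le N/8$, then $h\ge N/4$ throughout, so the sweep costs $O(j/\sqrt k)$. Otherwise, the values of $h$ are at least $k$ and spaced by $k$, so it costs $O(\lambda N/\sqrt k)=O(\lambda j/\sqrt k)$. The whole tree therefore costs $O(\lambda T')$, and Lemma 1 applies.

*Step 4) Timing a traversal.* Suppose the tree is traversed by time $\theta$. Call worker $p$ *slow* if $\Delta_p+c_p>\theta/Z$. If every sweep collected at least $g$ samples from slow workers, then at least $Z$ steps would each last longer than $\theta/Z$. This is impossible, so some sweep collects $j$ distinct samples from workers that are not slow.

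Let $m_p$ count these samples on worker $p$. Each was evaluated at least $1+E/2\ge\Pi/2$ times, since different steps use different requests. Whenever $m_p>0$, it follows that $\Pi m_pc_p\le2\theta$ and $R(\Delta_p+c_p)\le9\theta$. Hence $t_j(T')\le11\theta$. ∎

## 6 Conclusion

For dispersed i.i.d. data, the maximum delay in the guarantee of SYNTHESIS can be replaced by the straggler cost $\mathcal T$, while the SFO complexity stays at its synchronous order. No dimension-free parameter-server method does better, apart from logarithms and a constant factor in $\epsilon$. We leave open whether the logarithms can be removed and whether the same time is attainable without knowing the workers' speeds.

## Appendix: Proof of Lemma 1

Each internal node receives a block of coordinates, in which every sample of $U_v$ pushes along its own hidden direction. These directions share a weak common component. A chain of layers gradually removes that component, which makes the set $A$ of contributing samples readable. The set $A$ then opens the corresponding child.

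Throughout, $N$ is large, $o(1)$ is uniform in all other parameters, and positive parts are taken coordinatewise. A bar denotes the average over the $N$ samples. Fix a $C^\infty$ function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

### A.1 A Smoothness Lemma

**Lemma 2.** *Let $G_v$ be finitely many $\beta$-smooth functions that vanish outside the ball of radius $r\ge1$ about the origin. Let $\phi=(\phi_v)$ be a $C^2$ map with $\|\phi\|\le1$ whose first two derivatives have operator norm $O(1)$. Suppose each $|\phi_v|$ is even in every coordinate. Then*
$$\Phi(z,y)=\sum_{v:\,u_v\ne0}u_v^2\,G_v(y_v/|u_v|),\qquad u=\phi(z_+),$$
*is $O(\beta r^2)$-smooth. Terms with $u_v=0$ do not contribute to its gradient, and $\|\nabla\Phi\|=O(r\max_{v:u_v\ne0}\operatorname{Lip}G_v)$.*

*Proof.* For $u>0$, the gradient of $(u,y)\mapsto u^2G(y/u)$ is $u\,\Xi(y/u)$, where
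$$\Xi(y)=\big(2G(y)-\langle y,\nabla G(y)\rangle,\ \nabla G(y)\big).$$
The map $\Xi$ vanishes outside the ball, has norm $O(r\operatorname{Lip}G)=O(\beta r^2)$, and is $O(\beta r)$-Lipschitz. So the gradient is $O(\beta r^2)$-Lipschitz and tends to zero uniformly as $u\to0$. The even extension in $u$ is therefore $O(\beta r^2)$-smooth.

Summing over the disjoint variables $(u_v,y_v)$ and applying the chain rule proves the claims with $z$ in place of $z_+$. The resulting function is even in each $z_i$, so its $i$-th partial derivative vanishes where $z_i=0$. Its composition with $z\mapsto z_+$ is thus differentiable, with gradient equal to the original gradient at $(z_+,y)$. ∎

We apply the lemma to two maps. The first is $\psi(z)=(1-\omega(\|z\|))z/\|z\|$, with $\psi(0)=0$. The second is
$$\phi_A(\vartheta)=\prod_{i\in A}\vartheta_i\Big/\prod_{i\in U}\sqrt{1+\vartheta_i^2},\qquad A\subseteq U.$$
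This is the tensor product of the unit vectors $\varphi(\vartheta_i)=(1,\vartheta_i)/\sqrt{1+\vartheta_i^2}$. They satisfy $\varphi'\perp\varphi$, $\|\varphi'\|\le1$ and $\|\varphi''\|\le2$.

Along a unit direction, the terms of the first derivative of the product are orthogonal, and so are the mixed terms of the second derivative. These derivatives therefore have norm at most $1$ and $4$. Also, $\phi_A^2$ is the law of a random set that contains each $i$ independently with probability $\vartheta_i^2/(1+\vartheta_i^2)$.

### A.2 The Function at One Node

Fix a node with parameters $U,h,k$, and let $\kappa=N\sqrt k/h\in[1,N]$. Put
$$\gamma=(8k-7)^{-1/2}\ge h^{-1/2},\qquad\Lambda=\lceil\lambda^6\rceil,\qquad r=\lambda^4,\qquad\rho_\ell=\gamma\lambda^{-9}N^{-3\ell/\Lambda}\quad(0\le\ell\le\Lambda).$$
Then $\rho_\ell\ge N^{-4}$, $\rho_\Lambda\le N^{-3}$ and $\rho_{\ell-1}/\rho_\ell=1+O(\lambda^{-5})$.

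In $\mathbb R^{d_0}$, take orthonormal *hidden vectors* $s^\ell$ and $g_i^\ell$, for $i\in U$ and $0\le\ell\le\Lambda$, together with one more hidden vector $e_A$ for each child $A$. We call the $e_A$ *keys*. Define
$$a_i^\ell=g_i^\ell+\rho_\ell s^\ell,\qquad b_i^\ell=a_i^{\ell-1}+a_i^\ell.$$
For $w\in\mathbb R^U$, write $a^\ell(w)=\sum_iw_ia_i^\ell$, and similarly $b^\ell(w)$. Let
$$|w|_\ell^2=\|a^\ell(w)\|^2=\|w\|^2+\rho_\ell^2(\mathbf 1^\top w)^2.$$

For $1\le\ell\le\Lambda$, couple adjacent layers by
$$C_\ell(y)=\max_{w\in[0,\gamma]^U,\ |w|_\ell\le1}\Big\{\langle y,b^\ell(w)\rangle-0.1\rho_\ell\mathbf 1^\top w-\tfrac12|w|_\ell^2\Big\}.$$
The maximizer $w^\ell$ is unique, and $\nabla C_\ell=b^\ell(w^\ell)$. Since $\|b^\ell(w)\|\le2|w|_\ell$, strong concavity shows that $C_\ell$ is $2$-Lipschitz and $4$-smooth. Separating even and odd $\ell$ shows that $\sum_\ell C_\ell$ is $O(\sqrt\Lambda)$-Lipschitz and $8$-smooth.

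The KKT conditions give a number $\nu\ge1$, equal to $1$ if $|w^\ell|_\ell<1$, such that
$$w_i^\ell=\operatorname{clip}_{[0,\gamma]}\Big(\frac{\langle y,b_i^\ell\rangle-0.1\rho_\ell}{\nu}-\rho_\ell^2\mathbf 1^\top w^\ell\Big).\tag6$$

The last layer is coupled to the keys. Let $\vartheta_i=\gamma^{-1}(\langle y,a_i^\Lambda\rangle-N^{-2})_+$ and $\chi(z)=z\,\omega(|z|)$, and define
$$D(y)=\gamma\sum_{|A|\ge k}\phi_A(\vartheta)^2\,\chi\Big(\frac{\langle y,e_A\rangle}{\gamma\,\phi_A(\vartheta)}\Big),$$
where terms with $\phi_A=0$ are zero. By Lemma 2, $D$ is $O(1)$-Lipschitz and $O(\sqrt k)$-smooth. If $y$ is orthogonal to all keys, then $\nabla D(y)=\sum_A\phi_Ae_A$.

Finally, let $\alpha=(h+\rho_0^2h^2)^{-1/2}$. For $\xi\in\Omega$, set
$$G_\xi(y)=\omega(\|y\|/r)\Big[\mathbf 1_{\xi\in U}\,N\Big(\alpha\langle y,a_\xi^0\rangle-\frac{2r}h\Big)+\sum_{\ell=1}^\Lambda C_\ell(y)+D(y)\Big].$$
Since $N\alpha\lesssim\kappa$, the absolute value, Lipschitz constant and smoothness constant of $G_\xi$ are all $\lesssim\kappa$.

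Suppose the samples are distinct and $h'=|U\cap\mathcal S|$. Then $\alpha\|\sum_{i\in U\cap\mathcal S}a_i^0\|\le1+h'/h$. On the ball of radius $2r$, the first term in the bracket therefore has average at most $2r$. Hence, whatever the value of $h'$,
$$\sup\bar G\lesssim1.\tag7$$

**Lemma 3 (Large Gradient).** *Suppose the samples are distinct and $|U\cap\mathcal S|=h$. Then $\bar G$ is $O(\sqrt\Lambda)$-Lipschitz. If $y$ is orthogonal to all keys, then $\zeta=y-\nabla\bar G(y)$ has nonpositive key coordinates and $\|\zeta\|\ge0.01$.*

*Proof.* The averaged bracket is $O(\sqrt\Lambda)$-Lipschitz and equals $-2r$ at the origin, which gives the first claim. The key coordinates of $\zeta$ are $-\omega(\|y\|/r)\phi_A\le0$.

Suppose $\|\zeta\|<0.01$. Since $\sqrt\Lambda=o(r)$, we have $\|y\|<r$. Put $w^0=\alpha\mathbf 1_{U\cap\mathcal S}$, so that $w^0\in[0,\gamma]^U$ and $|w^0|_0=1$. Then
$$y=a^0(w^0)+\sum_{\ell\ge1}b^\ell(w^\ell)+\sum_A\phi_Ae_A+\zeta.\tag8$$
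All inner products among the $a_i^\ell$ are nonnegative, and $\langle a^\ell(w),a_i^\ell\rangle=w_i+\rho_\ell^2\mathbf 1^\top w$. If $|w^\ell|_\ell<1$ and $w_i^\ell<\gamma$, then (6) and (8) therefore give
$$w_i^{\ell-1}+\rho_{\ell-1}^2\mathbf 1^\top w^{\ell-1}\le0.1\rho_\ell-\langle\zeta,b_i^\ell\rangle.\tag9$$

*Step 1) Showing $\|w^\Lambda\|\ge0.8$.* Let $l$ be the last index with $|w^l|_l=1$. If $l=\Lambda$, the claim follows from $\rho_\Lambda^2|U|=o(1)$.

Otherwise, let $I=\{i:w_i^{l+1}=\gamma\}$, and let $w'$ be $w^l$ with its entries in $I$ set to zero. Take (9) at $\ell=l+1$, multiply by $w_i'$, and sum over $i\notin I$. This gives $|w'|_l^2\le0.12|w'|_l$. Hence
$$|\gamma\mathbf 1_I|_l\ge|w^l-w'|_l\ge0.88.$$
Since $\gamma^2|I|\le1$ and $\rho_l=o(\gamma)$, we obtain $\gamma^2|I|\ge3/4$.

If some $i\in I$ falls below $\gamma$ at a later layer, apply (9) at the first such layer $\ell$. It gives $|\langle\zeta,g_i^{\ell-1}+g_i^\ell\rangle|\ge\gamma/2$. By orthogonality, this occurs for at most $8\|\zeta\|^2/\gamma^2$ indices. Thus $\|w^\Lambda\|^2\ge3/4-8\cdot10^{-4}$, which proves the claim.

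*Step 2) Bounding the key coordinates.* By (8),
$$\gamma\min\{1,\vartheta_i\}\ge w_i^\Lambda-|\langle\zeta,a_i^\Lambda\rangle|-N^{-2}.$$
The vector on the left therefore has norm at least $0.8-0.02-N^{-1/2}\ge3/4$. So a random set $A$ with law $\phi_A^2$ has mean size $\mu\ge\gamma^{-2}/4\ge1/4$, and $\mathbb E|A|^2\le\mu^2+\mu$.

The Paley–Zygmund inequality gives $\Pr(|A|\ge\mu/2)\ge1/20$. As $\mu/2\ge k-7/8$, we conclude that $\|\zeta\|^2\ge\sum_{|A|\ge k}\phi_A^2\ge1/20$. This is a contradiction. ∎

**Lemma 4 (Unknown Samples Stay Inactive).** *Let $I\subseteq U$, and let $Y$ be spanned by the $a_i^\ell$ with $i\in I$, over all $\ell$, together with some keys. Suppose $\|y\|\le2r$. Suppose also that the component of $y$ orthogonal to $Y$ has inner product at most $N^{-10}$, in absolute value, with every hidden vector. Then each $i\notin I$ has $\langle y,a_i^\Lambda\rangle<N^{-2}$ and $w_i^\ell=0$ for all $\ell\ge1$.*

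*Proof.* For $i\notin I$, we have $\langle y,a_i^\Lambda\rangle\le2r\rho_\Lambda+2N^{-10}<N^{-2}$.

Write the projection of $y$ onto $Y$ as $\sum_\ell a^\ell(m^\ell)$ plus a combination of keys. Each $m^\ell$ is supported on $I$ and has $|m^\ell|_\ell\le2r$. Fix $\ell\geq1$, and put $m=m^{\ell-1}+m^\ell$, $\rho=\rho_\ell$ and $w=w^\ell$. For every $i$, the number $\langle y,b_i^\ell\rangle$ is within $4N^{-10}$ of $m_i+m_*$, where
$$m_*=\rho^2\mathbf 1^\top m+(\rho_{\ell-1}^2-\rho^2)\mathbf 1^\top m^{\ell-1}=\rho^2\mathbf 1^\top m+O(r\lambda^{-5}\rho).$$

Suppose $w_i>0$ for some $i\notin I$. Then (6) gives
$$m_*+4N^{-10}-0.1\rho>\nu\rho^2\mathbf 1^\top w.\tag{10}$$
Substituting (10) into (6) shows that, for every $i\in U$,
$$\nu w_i\ge\min\{\gamma,m_i\}-8N^{-10}\ge m_i-m_i^2/\gamma-8N^{-10}.$$
Since $\|m\|\le4r$, summation yields $\nu\mathbf 1^\top w\ge\mathbf 1^\top m-16r^2/\gamma-8N^{-7}$. Inserting this into (10) gives
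$$0.1\rho<O(r\lambda^{-5}\rho)+16r^2\rho^2/\gamma+O(N^{-7})=o(\rho),$$
which is a contradiction. ∎

### A.3 The Function on the Tree

Give each internal node $v$ its own block $x_v\in\mathbb R^{d_0}$ and its own functions $G_{v,\xi}$. Let $\sigma_t=\max_{t'}2^{-|t-t'|}\kappa_{t'}$. Then $\kappa_t\le\sigma_t\le N$, adjacent values differ by a factor of at most $2$, and $\sum_t\sigma_t\le3\sum_t\kappa_t$.

For $v$ of depth $t$, put $y_v=x_v/\sigma_t$. For a child $v'$ of $v$ with key $e_{v'}$, put $z_{v'}=\langle y_v,e_{v'}\rangle$. A superscript $t$ collects the nodes of depth $t$. For a margin $\tau>0$, define $u^0=1$ and $u^t=\psi((z^t-\tau)_+)$, and let
$$\Phi_{t,\xi}=\sum_{v\text{ of depth }t:\ u_v>0}u_v^2\,G_{v,\xi}(y_v/u_v).$$
By Lemma 2, this function of $(y^{t-1},y^t)$ is $\beta_t$-smooth for some $1\le\beta_t\lesssim\sigma_t$ independent of $\tau$.

When the samples are distinct, call a node *genuine* if the index sets on its path lie in $\mathcal S$. By Lemmas 2 and 3, there is $M\lesssim1$ such that $\|\nabla_y\bar\Phi_t\|\le M$ wherever all nodes with $u_v>0$ are genuine.

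Put $\eta_t=10^{-4}/\beta_t$, and let $\tau$ be $\min_t\eta_t$ divided by the square root of the number of nodes. Let $\mathrm{Hub}_t$ be the Huber function that vanishes at $0$ and has gradient $z/\max\{\eta_t,\|z\|\}$. Define
$$\Gamma_t=(3M+4)\big[\mathrm{Hub}_t((z^{t+1}-\tau)_+)-\mathrm{Hub}_t((-z^{t+1}-\tau)_+)\big].$$
Its smoothness constant in $y^t$ is $\lesssim\sigma_t$, and its gradient in $z^{t+1}$ is nonnegative. The unscaled loss is
$$F_\xi(x)=\sum_{t<J}\frac{\sigma_t}2\|y^t\|^2-\omega(\|x\|/B)\sum_{t<J}\sigma_t(\Phi_{t,\xi}+\Gamma_t).$$

The last sum is globally Lipschitz, with a constant independent of $d_0$. We can therefore choose $B$, also independent of $d_0$, so large that the cutoff adds $O(1)$ to the smoothness constant and $\|\nabla\bar F(x)\|\ge1$ for $\|x\|\ge B$. Each summand has smoothness constant $\lesssim1$ in $x$ and involves at most two adjacent depths. Hence $F_\xi$ is $\beta$-smooth for some $\beta\lesssim1$.

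For distinct samples, we have $\bar F(0)=2r\sigma_0$. Together with (7) and $\Gamma_t\le(3M+4)\|y^t\|$, this gives $\bar F(0)-\inf\bar F\lesssim\sum_t\sigma_t$. Repeated samples increase this bound by a factor $\lesssim N$ and occur with probability at most $1/N$. So the expected gap is at most some $\delta_0\lesssim\sum_t\kappa_t$.

**Lemma 5.** *Suppose the samples are distinct, and $|z_v|\le\tau$ for every node $v$ that has depth $J$ or is not genuine. Then $\|\nabla\bar F(x)\|\ge1/200$.*

*Proof.* Assume the contrary. Then $\|x\|<B$. With $\bar\Phi_J=0$, we have
$$\nabla_{x^t}\bar F=y^t-\nabla_{y^t}\bar\Phi_t-\nabla_{y^t}\Gamma_t-\frac{\sigma_{t+1}}{\sigma_t}\nabla_{y^t}\bar\Phi_{t+1}.\tag{11}$$
If $\|z^{t+1}\|>3\eta_t$, the nonnegative vector $\nabla_{z^{t+1}}\Gamma_t$ has norm at least $3M+4$. The key coordinates of (11) then give $\|(z^{t+1})_+\|\ge3$, so $\|u^{t+1}\|=1$.

Let $t$ be the least index with $\|z^{t+1}\|\le3\eta_t$. It exists because $t=J-1$ qualifies. Then $\|u^t\|=1$, and $\bar\Phi_{t+1}$ vanishes near $x$.

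Delete the key coordinates of $y^t$ in the first two terms of (11). This changes (11) by at most $3\eta_t(1+\beta_t)\le6\cdot10^{-4}$. In each block with $u_v>0$, those two terms now equal $u_v\zeta_v$, with $\zeta_v$ as in Lemma 3. Subtracting $\nabla\Gamma_t$ only makes their nonpositive key coordinates more negative. So (11) has norm at least $0.01-0.0006>1/200$, a contradiction. ∎

### A.4 Completing the Proof

Choose the hidden vectors of each block as a uniformly random orthonormal family, independently of the other blocks and of the data. Condition on the data and the algorithm's seed.

*Step 1) Tracking what the server knows.* Maintain a set $\mathcal K$ of nodes and of pairs $(v,i)$, initially containing only the root. When an answer for the sample $\xi$ arrives, make two updates.

- Add $(v,\xi)$ for each internal node $v$ with $\xi\in U_v$ that was in $\mathcal K$ when the request was issued.
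- Then add each child $A$ of a node $v$ for which all pairs $(v,i)$, $i\in A$, are present.

The *vectors of $\mathcal K$* are the keys of its nodes and, for each pair $(v,i)$, all the vectors $a_i^\ell$ in block $v$. For distinct samples, every node in $\mathcal K$ is genuine. If a node of depth $J$ enters $\mathcal K$, the entry times along its path witness a traversal.

Let $x_v^\perp$ be the component of $x_v$ orthogonal to the vectors of $\mathcal K$. Call $x$ *generic* for $\mathcal K$ if, in every block and for every hidden vector $g$,
$$|\langle x_v^\perp,g\rangle|\le\varsigma\|x_v\|,\qquad\varsigma=\min\{N^{-10}/(2r),\ \tau/(4B)\}.$$

*Step 2) Truncating the loss.* Define $F_\xi^{\mathcal K}$ by setting $z_v=0$ for nodes outside $\mathcal K$ and imposing $w_i^\ell=\vartheta_i=0$ for pairs outside $\mathcal K$. This function is determined by the vectors of $\mathcal K$ and the vectors $a_\xi^0$ at the nodes of $\mathcal K$.

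At a generic point, $F_\xi^{\mathcal K}$ and $F_\xi$ have the same value and gradient. This is clear if $\|x\|\ge2B$. Otherwise, every node outside $\mathcal K$ has $|z_v|<\tau$, so it contributes to neither $\Gamma_t$ nor $u^t$.

At a node with $u_v>0$, there are two cases. If $\|y_v/u_v\|\ge2r$, the term and its gradient vanish. If not, Lemma 4 applies, so the maximizers $w^\ell$ are unchanged and the omitted $\vartheta_i$ vanish nearby. In particular, $\phi_A$ vanishes nearby for every child outside $\mathcal K$.

*Step 3) Showing that all queries are generic.* Consider the ideal execution in which each request is answered by $F_\xi^{\mathcal K}$, with $\mathcal K$ taken when the request is issued. Treat the output as one additional query.

Fix a query number and a possible set $\mathcal K_0$. The event that this query is issued with $\mathcal K=\mathcal K_0$ is determined by the vectors of $\mathcal K_0$, and so is the query on that event. Indeed, these vectors suffice to simulate the execution until the query is issued or $\mathcal K$ ceases to be contained in $\mathcal K_0$.

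Given these vectors, the law of each hidden family is invariant under rotations of their orthogonal complement. Let $d_1$ bound the number of hidden vectors in a block. The conditional mean of $\langle x_v^\perp,g\rangle^2$ is then at most $\|x_v\|^2/(d_0-d_1)$.

Apply Markov's inequality, and take a union bound over the hidden vectors and the at most $Q+1$ queries. For large $d_0$, all queries are generic with probability at least $7/8$. On that event, the ideal and real executions coincide.

*Step 4) Scaling.* Use the loss
$$f(x,\xi)=\frac{Lb^2}\beta F_\xi(x/b),\qquad b^2=\frac{\delta\beta}{L\delta_0}.$$
It satisfies Assumptions 2 and 3 for every choice of hidden vectors, and Steps 1–3 apply to the rescaled queries. Suppose the samples are distinct, all queries are generic, and no node of depth $J$ enters $\mathcal K$. By Lemma 5 and the choice of $B$, the output $\hat x$ satisfies
$$\|\nabla f(\hat x)\|^2\ge\frac{L\delta}{200^2\beta\delta_0}\ge4\epsilon^2,$$
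provided $C_1$ is large enough.

For an admissible algorithm, this inequality has probability at most $1/4$. Repeated samples and non-generic queries each have probability at most $1/8$. So with probability at least $1/2$, the samples are distinct and the tree is traversed. By averaging, the same holds for some fixed choice of hidden vectors. ∎
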